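# Limit Cycles and Generic Linear Convergence of the niAPG Algorithm for Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The niAPG algorithm adds momentum to proximal gradient on nonconvex problems at the cost of one proximal step per iteration. It keeps an extrapolated point whenever its objective is at most the largest of the last $q+1$ objective values, and all its limit points have been stated to be critical. In this paper, we ask how much memory $q$ is actually safe. We show that the statement fails for every $q\ge1$ and every stepsize $\eta$: the iterates can be attracted to a cycle on which only one point in $q+1$ is critical. On $L$-smooth Morse functions, the safe memory has order $(\eta L)^{-1/2}$. Finally, we show that cycling is exceptional. For subanalytic problems with a finite-valued proximal step and almost every stepsize, an arbitrarily small random perturbation of the loss almost surely makes the unmodified algorithm converge linearly, for every memory and from every starting point.

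## 1 Introduction

Many learning problems can be written as
$$\min_{x\in\mathbb R^n}F(x)\equiv f(x)+g(x),\tag{1}$$
with a smooth loss $f$ and a possibly nonsmooth regularizer $g$. When both are convex, a standard solver is the accelerated proximal gradient algorithm [Beck and Teboulle, 2009]. Without convexity, its extrapolation needs a safeguard, and the one of Li and Lin [2015] may cost a second proximal step.

The nonconvex inexact accelerated proximal gradient (niAPG) algorithm of Yao et al. [2017] avoids this cost by testing the extrapolated point before the proximal step. The test has a memory $q$, set to 5 in their experiments, which lets the objective increase from time to time. The same test is used in the accelerated DC algorithm [Phan et al., 2018].

In a line search, such a memory is known to be harmless. However, the test of niAPG does not control the length of the extrapolation. The iterates can therefore pass through a critical point at full speed, and each pass renews the permission to extrapolate for $q+1$ more iterations.

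In this paper, we ask how much memory is safe. The answer has three parts.

1. **In general, none.** For every $q\ge1$ and every stepsize, niAPG can have non-critical limit points from an open set of starting points. This disproves the limit-point theorems of [Yao et al., 2017].
2. **On Morse functions, order $(\eta L)^{-1/2}$.** For $q\ge1$, every run converges linearly if $(q+1)\sqrt{\eta L}\le1$. Cycles can occur if $(q+1)\sqrt{\eta L}\ge5$.
3. **On generic problems, any amount.** For a class that includes the usual nonconvex sparse regularizers, almost every small perturbation of the loss makes all runs converge linearly.

Section 2 reviews the algorithm and earlier analyses. Section 3 presents the cycles, Section 4 gives the convergence results, and Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

We use the assumptions of [Yao et al., 2017]. The gradient $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, and $F$ is bounded below and coercive. Fix $\eta\in(0,1/L)$ and put $\rho=1/\eta$,
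$$P(z)=\arg\min_x\ \tfrac12\|x-z\|^2+\eta g(x),\qquad T(v)=P(v-\eta\nabla f(v)).$$
The map $P$ has nonempty values and a closed graph. It is locally bounded, monotone, and single-valued almost everywhere [Rockafellar and Wets, 1998]. Every *fixed point* $x\in T(x)$ is critical, that is, $0\in\nabla f(x)+\partial g(x)$. The definition of $P$ and the smoothness of $f$ give
$$F(x)+\tfrac{\rho-L}2\|x-v\|^2\le F(u)+\tfrac{\rho+L}2\|u-v\|^2\quad\text{for } x\in T(v),\ u\in\mathbb R^n.\tag{2}$$

**Algorithm 1** (niAPG with exact proximal steps). Choose $x_0=x_1\in\operatorname{dom}g$. For $k=1,2,\dots$:

1. Set $y_k=x_k+\beta_k(x_k-x_{k-1})$, where $\beta_k=\frac{k-1}{k+2}$.
2. Set $\Delta_k=\max\{F(x_t):\max(1,k-q)\le t\le k\}$.
3. If $F(y_k)\le\Delta_k$, *accept* and set $v_k=y_k$. Otherwise *reject* and set $v_k=x_k$.
4. Choose $x_{k+1}\in T(v_k)$.

The original algorithm starts at the origin and returns the last iterate. We call $\{x_k\}$ a *run* and the $v_k$ its *queries*, and write $p=q+1$ and $d_k=x_k-x_{k-1}$. A run *converges linearly* if $\|x_k-\bar x\|=O(\lambda^k)$ for some $\bar x$ and $\lambda<1$.

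For $q=0$, Li et al. [2017] prove that all limit points are critical, and obtain rates for the objective under the Kurdyka–Łojasiewicz (KL) property. Max-type memory goes back to Grippo et al. [1986]. Its current theory gives convergence of the whole sequence under the KL property [Qian and Pan, 2023; Liu et al., 2026; Jia and Wang, 2027]. These results need a decrease term that controls $\|x_{k+1}-x_k\|$. In niAPG it controls only $\|x_{k+1}-v_k\|$, so they do not apply.

Cycles are known for the heavy-ball method, which has no safeguard [Lessard et al., 2016]. We borrow the idea of placing a cycle on a regular polygon from Goujaud et al. [2025].

## 3 Limit Cycles on Nonconvex Problems

### 3.1 What the Test Guarantees

The following is the first step of the classical argument of Grippo et al. [1986].

**Proposition 3.1.** *Every run is bounded, and $\Delta_k$ decreases to a limit $\Delta_*$. Call $k$ a **peak** if $F(x_k)\ge\Delta_*$. Any $p$ consecutive indices contain a peak, and $\|x_k-v_{k-1}\|\to0$ along the peaks. Every limit point of the peak iterates is a fixed point with objective value $\Delta_*$.*

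Thus, the iterate that attains $\Delta_k$ is always a safe output. The proof in [Yao et al., 2017] likewise shows that the smallest residual in each window tends to zero. It then treats every limit point as if it came from these indices. We show next that this step cannot be repaired.

### 3.2 Non-Critical Limit Points

**Theorem 3.2.** *Let $q\ge1$, $L>0$ and $\eta\in(0,1/L)$. There is a coercive, $L$-smooth $f\in C^\infty(\mathbb R^3)$ with the following property for $g=0$. From every starting point near the origin, and for every stepsize near $\eta$, Algorithm 1 accepts all extrapolations and approaches a periodic sequence $\{\bar x_k\}$ such that*
$$\nabla f(\bar x_k)=0\iff q+1\text{ divides }k.$$
*Moreover, $F(x_k)$ does not converge. The function can instead be chosen $C^2$ and semialgebraic.*

The fraction $1/(q+1)$ in Proposition 3.1 is therefore optimal, and the KL property does not help. Exact steps are a special case of inexact ones, so the example contradicts Theorems 4.1 and 4.4, Corollary 4.8 and Proposition 4.10(i) of [Yao et al., 2017]. It does not contradict their bounds on the best residual.

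The critical points of this cycle lie on a plateau. With enough memory, no such degeneracy is needed. Recall that a $C^2$ function is *Morse* if its Hessian is invertible at every critical point.

**Theorem 3.3.** *Let $\eta L<1$ and $(q+1)\sqrt{\eta L}\ge5$. There is a coercive, $L$-smooth Morse function $f\in C^\infty(\mathbb R^3)$ for which the run from the origin, with $g=0$, has non-critical limit points.*

For $q=5$, this covers every $\eta\in[0.7/L,\,1/L)$.

## 4 Convergence Analysis

**Definition 4.1.** Problem (1) is *nondegenerate* at stepsize $\eta$ if each fixed point $\bar x$ has a constant $C$ such that
$$C^{-1}\|v-\bar x\|\le\|x-v\|\le C\|v-\bar x\|\quad\text{for all $v$ near $\bar x$ and all }x\in T(v).\tag{3}$$

The first inequality is an error bound in the style of Luo and Tseng [1993]. If $g=0$ and $f\in C^2$, nondegeneracy means that $f$ is Morse.

**Lemma 4.1.** *Let (1) be nondegenerate, and allow arbitrary $\beta_k\in[0,2]$.*

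*(i) The set $E$ of limit points of the peak iterates is finite. For some $\lambda<1$, the peaks satisfy $\|x_k-v_{k-1}\|+\operatorname{dist}(x_k,E)=O(\lambda^k)$.*

*(ii) Suppose that, for some $N$ and $\mu<1$, every sufficiently late block of $N$ consecutive indices contains a peak $k$ with $\|d_k\|\le\mu^k$. Then the run converges linearly to a fixed point.*

To keep cycling, a run must therefore hit $E$ with exponential accuracy, while $\beta_k$ drifts at a polynomial rate. The results below exploit this mismatch.

### 4.1 Short Memory

**Theorem 4.2.** *Let $g=0$ and let $f$ be Morse. If $q\ge1$ and $(q+1)\sqrt{\eta L}\le1$, then every run converges linearly to a critical point.*

By Theorem 3.3, this condition is optimal up to a factor of 5.

### 4.2 Arbitrary Memory

We first show that nondegeneracy is typical. Related results for linear perturbations of semialgebraic problems are due to Drusvyatskiy et al. [2016].

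**Lemma 4.3.** *Let $\psi_1,\dots,\psi_J$ be $C^2$ functions whose gradients span $\mathbb R^n$ at every point. Suppose that $f_a=f+\sum_i a_i\psi_i$ is $L'$-smooth for all $a$ in a cube $A$, where $L'\ge L$. Then $f_a+g$ is nondegenerate for almost every $(\eta,a)\in(0,1/L')\times A$.*

Theorem 3.3 shows that nondegeneracy is not enough. Consider the random perturbation
$$\xi(x)=e^{-\|x\|^2}\sum_{\alpha\in\mathbb N^n}a_\alpha\frac{x^\alpha}{\alpha!},$$
where the $a_\alpha$ are independent and uniform on $[-\varepsilon,\varepsilon]$, and $\varepsilon>0$ is arbitrary. The series and each of its partial derivatives are bounded by $\varepsilon e^{\|x\|_1}$. Hence $\xi$ is analytic, and $|\xi|$, $\|\nabla\xi\|$ and $\|\nabla^2\xi\|$ are at most $C_n\varepsilon$. Put $L'=L+C_n\varepsilon$.

Call a function *tame* if its graph over each ball is globally subanalytic. Analytic functions, semialgebraic functions and the log-sum penalty are tame.

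**Theorem 4.4.** *Let $f$ and $g$ be tame. For almost every $\eta\in(0,1/L')$ at which all sets $P(z)$ are finite, the following holds with probability one. For every $q\ge0$, every run of Algorithm 1 on $(f+\xi)+g$ converges linearly to a critical point of $F+\xi$.*

One draw of $\xi$ serves all memories, all starting points and all choices in step 4. By Theorem 3.2, the perturbation cannot be omitted.

The finiteness assumption holds for convex $g$, and for weakly convex $g$ with small $\eta$. For separable tame $g$, it holds at all but countably many $\eta$. Indeed, an infinite scalar proximal set contains an interval on which the penalty has second derivative $-1/\eta$. This covers the $\ell_0$, capped-$\ell_1$, log-sum, SCAD and MCP penalties.

The main step is to count exact hits. Given $b_1,\dots,b_N\in[0,1]$, a *chain* is a sequence $x_0,\dots,x_{N+1}$ with
$$v_i=x_i+b_i(x_i-x_{i-1}),\qquad x_{i+1}\in P\big(v_i-\eta\nabla(f+\xi)(v_i)\big)\qquad(1\le i\le N).$$
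A *landing* is an index $i$ with $x_{i+1}=v_i\ne x_i$. At a landing, the extrapolation falls exactly on a fixed point.

**Proposition 4.5.** *Let $f$ and $g$ be tame, let $\eta<1/L'$, and let $P$ be finite-valued. For each closed ball $B$ there is a number $M$ with the following property. For any $N$, and any $b_1,\dots,b_N\in[0,1]$ whose nonzero entries are distinct, almost surely no chain in $B$ has more than $M$ landings.*

The bound is independent of the length of the chain. Counting dimensions against a generic polynomial is a familiar idea [Hunt et al., 1992; Koiran, 2005]. The difficulty here is that queries can repeat and that $P$ can be locally constant.

A hard rank constraint is not covered, since its proximal set can be infinite. In that case a vanishing amount of randomness in the momentum suffices, and tameness is not needed.

**Proposition 4.6.** *Let (1) be nondegenerate, let step 4 use a fixed Borel selection, and fix $r>0$. Replace $\beta_k$ by $\frac{k-1}{k+2}+k^{-r}\tau_k$, where the $\tau_k$ are independent and uniform on $[0,1]$. Then, for each $q$ and each starting point, the run almost surely converges linearly to a critical point.*

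## 5 Conclusion

In this paper, we studied the effect of the memory in niAPG. Any positive memory can create non-critical limit points. Morse functions tolerate a memory of order $(\eta L)^{-1/2}$, and generic tame problems with a finite-valued proximal step tolerate any memory.

The positive results concern exact proximal steps, and their linear rates are not explicit. We have not determined the best constant between 1 and 5, or whether a linear perturbation suffices in Theorem 4.4.

## A Proof

### A.1 Proposition 3.1

Since $F(v_{k-1})\le\Delta_{k-1}$, taking $u=v=v_{k-1}$ in (2) gives
$$\tfrac{\rho-L}2\|x_k-v_{k-1}\|^2\le\Delta_{k-1}-F(x_k).\tag{4}$$
So $\Delta_k$ is nonincreasing, and all $x_k$ and $v_k$ lie in the compact set $\{F\le F(x_1)\}$. An index attaining $\Delta_k$ is a peak. At a peak, the right side of (4) is at most $\Delta_{k-1}-\Delta_*$, which tends to zero.

If $x_k\to\bar x$ along some peaks, then $v_{k-1}\to\bar x$, and so $\bar x\in T(\bar x)$. Lower semicontinuity gives $F(\bar x)\le\Delta_*$, and (2) with $u=\bar x$ gives the reverse inequality. The values of $\beta_k$ were not used. ∎

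### A.2 Theorem 3.2

Here and in A.3, we rescale $f$ so that $\eta=1$ and the required Hessian bound is $s=\eta L$. Points are written $(u,w)\in\mathbb C\times\mathbb R$, and congruences are modulo $p$. Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to 1 within distance $1/8$ of the origin and to 0 beyond $1/4$.

**The cycle.** Let $N$ be a large multiple of $p$ and let $\theta=2\pi/N$. Define
$$c_k=e^{\mathrm ik\theta}/\theta\quad(k\not\equiv-1),\qquad c_k=\tfrac12(c_{k-1}+c_{k+1})\quad(k\equiv-1).$$
Put $\hat c_k=2c_k-c_{k-1}$ and $\gamma_k=\hat c_k-c_{k+1}$. A point of a circle is not the midpoint of two other points of its disc. Hence $\gamma_k=0$ exactly when $k\equiv-1$. Also $\gamma_k=O(\theta)$, and the $N$ points $\hat c_k$ are at least $1-O(\theta)$ apart. Set
$$h(u)=\sum_{0\le k<N,\ k\not\equiv-1}\chi(u-\hat c_k)\Big(-\mu+\langle\gamma_k,u-\hat c_k\rangle+\tfrac\mu2|u-\hat c_k|^2\Big).$$
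Choose $\mu>0$ small, and then $\theta$ much smaller than $\mu$. Then $h\le0$, $\|\nabla^2h\|\le s/4$, and $\nabla h(c_{k+1})=(1-\mu)\gamma_k$. The function $h$ vanishes near $c_k$ if $k\equiv0$, and $h(c_k)<0$ otherwise.

**Attraction.** Consider iterates $u_k$ on $h$ with all extrapolations accepted, and put $e_k=u_k-c_k$. While the $k$th query is within $1/8$ of $\hat c_k$,
$$e_{k+1}=\alpha_k\Big(2e_k-e_{k-1}-\tfrac3{k+2}(u_k-u_{k-1})\Big),\tag{5}$$
where $\alpha_k=1$ for $k\equiv-1$ and $\alpha_k=1-\mu$ otherwise. Without the last term, one step acts on $(e_k,e_k-e_{k-1})$ by
$$\begin{pmatrix}1&1\\0&1\end{pmatrix}-(1-\alpha_k)\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
The product of $p$ consecutive matrices has determinant $(1-\mu)^q$ and trace $2-q(p+1)\mu+O(\mu^2)$. Its discriminant is $-4pq\mu+O(\mu^2)<0$. Both eigenvalues therefore have modulus $(1-\mu)^{q/2}<1$.

In a suitable norm, $E_k=(e_k,e_{k-1})$ thus satisfies $\|E_{k+p}\|\le\lambda\|E_k\|+C/k$ with $\lambda<1$, whenever $k\equiv0$ is large and $E_k$ is small. So there are $r>0$ and a large $K\equiv0$ such that $\|E_K\|<r$ implies that (5) holds for all $k\ge K$ and that $e_k\to0$.

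**Reaching the cycle.** We use $w$ as a clock. Take a smooth nonincreasing $\psi$ with $\psi'=-1$ on $(-\infty,b]$, $\psi=0$ on $[b+8/s,\infty)$, and $|\psi''|\le s/4$. Define
$$\omega_0=\omega_1=0,\qquad\hat\omega_k=\omega_k+\beta_k(\omega_k-\omega_{k-1}),\qquad\omega_{k+1}=\hat\omega_k-\psi'(\hat\omega_k).$$
Then $\omega_k<\hat\omega_k\le\omega_{k+1}$ for $k\ge2$, and $\omega_{k+1}-\omega_k=(k+3)/4$ while $\hat\omega_k\le b$. For large $b$, we have $\omega_K<b$, and the steps become long enough to carry the sequence beyond $b+8/s$. After that they are $O(k^{-3})$, so $\omega_k$ converges to a point $\omega_\infty$ of the flat part.

Choose $h_1,h_2\in C_c^\infty(\mathbb C)$, with Hessians bounded by $s/4$, such that
$$\nabla h_1(0)=-c_{K-1},\qquad\nabla h_2(u')=u'-c_K\quad\text{at }u'=(1+\beta_{K-1})c_{K-1}.$$
Linear functions times wide cutoffs will do. Put $h_3=h$.

Let $\kappa_1,\kappa_2,\kappa_3:\mathbb R\to[0,1]$ be smooth, with disjoint supports in $(\hat\omega_{K-3},\infty)$. Let them equal 1 near $\hat\omega_{K-2}$, $\hat\omega_{K-1}$ and $[\omega_K,\infty)$, respectively. For large $\Lambda$, set
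$$f(u,w)=\Lambda^2\psi(w/\Lambda)+\sum_{i=1}^3\kappa_i(w/\Lambda)h_i(u).$$
Its Hessian has norm at most $s/4+O(1/\Lambda)$. If all extrapolations are accepted, the run from the origin has $w_k=\Lambda\omega_k$. It also has $u_k=0$ for $k\le K-2$, $u_{K-1}=c_{K-1}$ and $u_K=c_K$. It therefore approaches $\bar x_k=(c_k,\Lambda\omega_\infty)$, which has the stated properties.

**The tests.** The first test is trivial. For $2\le k<K$, we have $\psi(\hat\omega_k)<\psi(\omega_k)$, so $f(y_k)<f(x_k)$ for large $\Lambda$. For $k\ge K$, let $j$ be the largest multiple of $p$ with $j\le k$. Then $h(u_j)=0$, and
$$f(y_k)\le\Lambda^2\psi(\hat\omega_k)\le\Lambda^2\psi(\omega_j)=f(x_j)\le\Delta_k.$$

**Nearby runs.** Change the starting point and the stepsize slightly. The early tests still hold, $\|E_K\|<r$, and the clock still increases and enters the flat part within a fixed time. With momentum 1, the recurrence over one period near the cycle remains an affine contraction, so it has a periodic solution close to $\{c_k\}$. The same argument gives convergence to that solution.

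All these runs and their queries stay in one ball. Add a small smooth radial term that vanishes on this ball and is quadratic at infinity. This makes $f$ coercive. Using piecewise polynomial $C^2$ profiles throughout gives the semialgebraic version. ∎

*Remark.* Ties in the test are not the cause. Add to $\psi$ a small smooth staircase that drops inside each interval $(\omega_k,\hat\omega_k)$. The run from the origin is unchanged, and every test after the first becomes strict.

### A.3 Theorem 3.3

We prescribe a run and then construct $f$. Note that $p\ge6$.

**A transverse oscillation.** Let $\vartheta=\pi/p$ and $\epsilon=1-\cos\vartheta$. Put $\zeta_k=\sin k\vartheta$ for $k\not\equiv-1$, and $\zeta_k=\frac12(\zeta_{k-1}+\zeta_{k+1})$ otherwise. For $k\not\equiv-1$, the number $\hat\zeta_k=2\zeta_k-\zeta_{k-1}$ is nonzero, and $\mu_k=1-\zeta_{k+1}/\hat\zeta_k$ is $p$-periodic. Direct computation gives
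$$\mu_0=-\frac{\epsilon}{\cos\vartheta},\qquad0<\mu_k<3\epsilon\quad(1\le k\le p-3),\qquad\mu_{p-2}=\frac{\epsilon(1+4\cos\vartheta)}{1+4\epsilon\cos\vartheta}.$$
The middle bound follows from $\hat\zeta_k-\zeta_{k+1}=2\epsilon\sin k\vartheta\le3\epsilon\sin(k+1)\vartheta$. Hence
$$\max_k|\mu_k|\le5\epsilon\le\frac{5\pi^2}{2p^2}<\frac{25}{p^2}\le s.\tag{6}$$

**The run.** We choose $\delta$ small, then $D$ large, and then a large multiple $K$ of $2p$. Constants in $O(1/K)$ may depend on $p,\delta,D$, while constants $C$ are absolute. Put $N=4K$, $\theta=2\pi/N$ and $r_k=1/\theta+D\kappa(k/K)$. Here $\kappa:\mathbb R\to[0,1]$ is smooth, equals 1 up to $5/4$, and vanishes from $3/2$ on. For $k\ge K$, define
$$x_k=\Big(r_ke^{\mathrm ik\theta},\ \delta\tfrac Kk\sin k\vartheta\Big)\quad(k\not\equiv-1),\qquad x_k=\frac{x_{k+1}+\beta_kx_{k-1}}{1+\beta_k}\quad(k\equiv-1).$$
The earlier points lie on a segment with direction $e=(\mathrm ie^{\mathrm iK\theta},0)$. They are determined by $d_K=e$, $d_{k+1}=\frac{k+3}{K-2}e$ for $1\le k\le K-2$, and $x_0=x_1$.

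Let $y_k=x_k+\beta_kd_k$. Then $y_k-x_{k+1}=-\frac4{K-2}e$ for $k\le K-2$. Also $y_k=x_{k+1}$ for $k\ge K-1$ with $k\equiv-1$. The sequence is a run of Algorithm 1 provided that:

- (a) $\nabla f(y_k)=y_k-x_{k+1}$ for all $k$;
- (b) $f(y_k)\le f(x_k)$ for $k<K$;
- (c) $f(y_k)\le0$ for $k\ge K-1$, with equality when $k\equiv-1$.

Indeed, (c) gives $f(x_j)=0$ at all multiples $j\ge K$ of $p$, so $\Delta_k\ge0$ for $k\ge K$.

For $k>K$ with $k\not\equiv-1$, and with $t=K/k$, the definitions give
$$y_k=\big(r_{k+1}e^{\mathrm i(k+1)\theta},\ \delta t\hat\zeta_k\big)+O(1/K),\qquad y_k-x_{k+1}=\big(0,\ \mu_k\delta t\hat\zeta_k\big)+O(1/K).\tag{7}$$
For $k=K$, the planar parts of (7) still hold, and both third coordinates are at most $\delta$ in absolute value.

**The main term.** For $K\le j<5K$ with $j\not\equiv-1$, let
$$\chi_j(u)=1-\big(1-\chi(u-r_{j+1}e^{\mathrm i(j+1)\theta})\big)\big(1-\chi(u-e^{\mathrm i(j+1)\theta}/\theta)\big).$$
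These cutoffs have disjoint supports. They vanish near the queries with $k\ge K-1$ and $k\equiv-1$. Fix a bounded smooth $\psi$ with $|\psi''|\le1$ and $\psi(w)=w^2/2$ on $[-4,4]$. Set
$$f_0(u,w)=\sum_j\chi_j(u)\big(\mu_j\delta^2\psi(w/\delta)-\delta\big).$$
Then $\|\nabla^2f_0\|\le\max|\mu_j|+C\delta$. For $k\ge K$ with $k\not\equiv-1$, we have $f_0(y_k)\le-\delta/2$. By (7), the defect $y_k-x_{k+1}-\nabla f_0(y_k)$ is $O(1/K)$ for $k>K$. Its norm is at most $2\delta$ for $k=K$.

**Removing the defects.** Fix $j$ as above and consider $k=j+N,j+2N,\dots$. We have
$$\frac K{k+i}=\frac t{1+it/K},\qquad\beta_{k+i}=1-\frac{3t}{K+(i+2)t}.$$
So these queries and their defects are values of rational functions of $t$, for which (7) holds in $C^3[-1,1]$, uniformly in $j$. Since $\hat\zeta_j\ne0$, we can use $w$ as the parameter. The queries then lie on a curve $(U(w),w)$, with defects $(A(w),B(w))$, where $U'$, $A$ and $B$ are $O(1/K)$ in $C^2$. The function
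$$\langle A(w),u-U(w)\rangle+\int_0^w\big(B+\langle A,U'\rangle\big)$$
has gradient $(A,B)$ on the curve, and its $C^2$ norm nearby is $O(1/K)$.

Only the arc $0\le t\le K/(j+N)$ is needed. For $j>K$, its distance from $y_j$ is bounded below independently of $K$, because $K/j-K/(j+N)\ge4/45$. For $j=K$, the distance is at least $D/2$. We can therefore cut off this function in a neighborhood of the arc whose width is independent of $K$ and which contains no other query.

At each $y_j$ with $j>K$, remove the defect by a linear function vanishing at $y_j$, cut off at the same scale. The supports can be taken disjoint, so all these corrections together are $O(1/K)$ in $C^2$. At $y_K$, do the same with the cutoff $\chi$, which adds at most $C\delta$ to the Hessian.

**The initial segment.** Use orthonormal planar coordinates $(a_1,a_2)$ centered at $x_K$, with $a_1$ along $e$. Let $\phi(a_1)$ be smooth and nonincreasing, with slope $-4/(K-2)$ from $x_1$ to $x_{K-1}$, and zero for $a_1\ge-1/2$. The segment has length at most $2K$, so we can take $|\phi|\le C$ and $|\phi'|+|\phi''|\le C/K$.

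Add the term $\phi(a_1)\chi(a_2/D)$, whose Hessian has norm at most $C(D^{-2}+K^{-1})$. Its support misses all the previous ones. This is because the circle of radius $1/\theta$ lies in $|a_2|\ge D$, while the points $r_ke^{\mathrm ik\theta}$ with $K\le k\le3K/2$ lie in $a_1\ge0$.

The resulting function satisfies (a)–(c). By (6), its Hessian norm is bounded by a constant below $s$. The function and its gradient are bounded. Multiplying by a wide cutoff and adding a small radial term, as in A.2, makes it coercive with a compact critical set.

**The Morse property.** Let $Q$ be the closure of $\{y_k\}\cup\{x_1,\dots,x_K\}$. Define $c_j,\hat c_j,\gamma_j$ as in A.2, with the present $N$. The queries with $k\equiv-1$ form a finite set. So the accumulation points of $Q$ are the points $(\hat c_j,0)$ with $j\not\equiv-1$, where the gradient is $(\gamma_j,0)\ne0$.

Thus $Q$ contains finitely many critical points, each isolated in $Q$. Small quadratic bumps make them nondegenerate without changing values or gradients on $Q$. The remaining degenerate critical points form a compact set disjoint from $Q$. Add a small generic linear function, multiplied by a compactly supported cutoff that equals 1 near this set and 0 near $Q$. By Sard's theorem and the openness of nondegeneracy, the result is Morse. It still satisfies (a)–(c).

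The run has the limit points $(c_{j+1},0)$. For $j\not\equiv-1$, the gradient there has norm at least $(1-s)|\gamma_j|>0$. Finally, translate $x_1$ to the origin. ∎

### A.4 Lemma 4.1

(i) By (3), fixed points are isolated, so the compact set $E$ is finite. At a late peak $k$, the query $v_{k-1}$ is near some $\bar x\in E$. Using (2), (3) and (4) in turn,
$$F(x_k)-\Delta_*\le\tfrac{\rho+L}2\|v_{k-1}-\bar x\|^2\le C\big(\Delta_{k-1}-F(x_k)\big).$$
Hence $F(x_k)-\Delta_*\le\frac C{1+C}(\Delta_{k-1}-\Delta_*)$. This also holds at non-peaks, where the left side is negative. So $\Delta_{k+p}-\Delta_*\le\frac C{1+C}(\Delta_k-\Delta_*)$ for large $k$. The claim follows from (4) and (3).

(ii) Let $\nu=\max(\lambda,\mu)$. At each of the given peaks, $x_k$ and $x_{k-1}$ are within $O(\nu^k)$ of some $\bar x\in E$. By the upper bound in (3), so are the next $N$ iterates. These stretches cover all late indices. Thus $\|d_k\|+\operatorname{dist}(x_k,E)=O(\nu^k)$ for all $k$. ∎

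### A.5 Theorem 4.2

Put $\sigma=\eta L/(1-\eta L)$. Since $p\ge2$, we have $\sigma p^2\le4/3$. The map $G=\eta\nabla f\circ(I-\eta\nabla f)^{-1}$ is $\sigma$-Lipschitz and vanishes on $E$. The iteration reads
$$d_{k+1}=b_kd_k-G(x_{k+1}),\tag{8}$$
where $b_k=\beta_k$ if step $k$ is accepted and $b_k=0$ otherwise.

We use an elementary interpolation bound. On an integer interval of length at most $p$, any vector sequence satisfies
$$\max_j\|e_j\|\le\max_{j\text{ endpoint}}\|e_j\|+\tfrac{p^2}8\max_{j\text{ interior}}\|e_{j+1}-2e_j+e_{j-1}\|.\tag{9}$$

**Rejections occur close to $E$.** Suppose that step $k$ is rejected. Let $\ell\le k+p$ be the next peak after $k$, and let $S'=\max_{k<j\le\ell}\|d_j\|$. By Lemma 4.1, $\|G(x_j)\|\le\sigma(\ell-j)S'+O(\lambda^k)$. Summing (8) gives $S'\le\frac23S'+O(\lambda^k)$, so $S'=O(\lambda^k)$.

Call peaks and rejected steps *anchors*. We have shown that $\operatorname{dist}(x_k,E)=O(\lambda^k)$ at all anchors. Consecutive anchors are at most $p$ apart.

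**The steps tend to zero.** Suppose that $S=\limsup\|d_k\|>0$. Pass to a sequence of triples of consecutive anchors $\ell-a<\ell<\ell+b$, with $a,b$ fixed, such that $x_{\ell+j}\to\bar x_j$ for $-a\le j\le b$. Write $\bar d_j=\bar x_j-\bar x_{j-1}$. We can arrange that $\|\bar d_m\|=S$ for some $1\le m\le b$.

We have $\|G(\bar x_j)\|\le\sigma S\operatorname{dist}(j,\{-a,0,b\})$. On each of the two blocks, these norms sum to at most $\sigma Sp^2/4\le S/3$. If step $\ell$ were rejected infinitely often, (8) would give $\|\bar d_m\|\le S/3$. So all steps strictly between $\ell-a$ and $\ell+b$ are eventually accepted, and
$$\bar d_{j+1}-\bar d_j=-G(\bar x_{j+1}),\qquad\|\bar d_j-\bar d_m\|\le2S/3.$$
In particular, every convex combination of the $\bar d_j$ has norm at least $S/3$.

Now put $e_j=\frac\ell3(x_{\ell+j}-\bar x_j)$ and $X=\max_j\|e_j\|$. Since $E$ is finite, $e_{-a}$, $e_0$ and $e_b$ tend to zero. Subtracting the limiting recurrence from (8) gives
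$$\|e_{j+1}-2e_j+e_{j-1}+\bar d_j\|\le\sigma X+o(1)\qquad(-a<j<b).\tag{10}$$
By (9) on each block, $\sigma X\le\frac16(S+\sigma X)+o(1)$. Hence $\sigma X\le S/5+o(1)$. On the other hand, with the positive weights $w_j=\min(1+j/a,\,1-j/b)$,
$$\sum_{-a<j<b}w_j(e_{j+1}-2e_j+e_{j-1})=\frac{e_b-e_0}b-\frac{e_0-e_{-a}}a\to0.$$
Averaging (10) with these weights gives $S/3\le S/5$, a contradiction.

**The rate.** Now $d_k\to0$, so the run converges to a single $\bar x\in E$. Let $X'$ be the maximum of $\|x_j-\bar x\|$ between an anchor $k$ and the next one. By (8) and (9), $X'\le O(\lambda^k)+(\frac16+o(1))X'$. Thus $X'=O(\lambda^k)$. ∎

### A.6 Lemma 4.3

Fix $\eta$. By monotonicity, a point $(z,x)$ of the graph of $P$ is a 1-Lipschitz function of $u=z+x$. This is Minty's parametrization. Put
$$R_a(u)=z(u)-x(u)+\eta\nabla f_a(x(u)).$$
If $z=v-\eta\nabla f_a(v)$, then $\|R_a(u)\|\le2\|x-v\|$. In particular, fixed points give zeros of $R_a$. Call $(\eta,a)$ *regular* if every zero $\bar u$ has a constant $C$ with $\|u-\bar u\|\le C\|R_a(u)\|$ for nearby $u$ in the domain.

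Extend $z(u)$ and $x(u)$ to Lipschitz maps on $\mathbb R^n$. Cover $\mathbb R^n$ by countably many open sets, on each of which some $n$ of the vectors $\nabla\psi_i(x(u))$ form an invertible matrix $W(u)$. Let $a'$ be the corresponding coefficients, and fix the others. Then
$$R_a(u)=\eta W(u)\big(a'-H(u)\big)$$
with $H$ locally Lipschitz. By Rademacher's theorem and the area formula, for almost every $a'$ the map $H$ has an invertible derivative at every point of $H^{-1}(a')$. So, for each $\eta$, almost every $a$ is regular. The exceptional sets in this proof are projections of Borel sets, hence measurable, and Fubini's theorem applies.

Take $a$ that is regular for all rational $\eta$. A point fixed for one stepsize is fixed for all smaller ones. Hence only countably many points are fixed for some stepsize. After discarding countably many $\eta$, each fixed point $\bar x$ is also fixed for some $\eta'>\eta$.

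Put $\bar z=\bar x-\eta\nabla f_a(\bar x)$. Adding the inequalities that express this fixed-point property and $x\in P(z)$ gives
$$\tfrac12(1-\eta/\eta')\|x-\bar x\|^2\le\langle x-\bar x,z-\bar z\rangle.$$
With $z=v-\eta\nabla f_a(v)$, this proves the upper bound in (3). It also shows that $u\to\bar u=\bar z+\bar x$ as $v\to\bar x$. If $(\eta,a)$ is regular, then
$$(1-\eta L')\|v-\bar x\|\le\|z-\bar z\|\le\|u-\bar u\|\le2C\|x-v\|,$$
which is the lower bound. ∎

### A.7 Theorem 4.4

Here and in A.8, *definable* means globally subanalytic. Definable sets are closed under Boolean operations and projections. We use the following facts [van den Dries and Miller, 1996; Bierstone and Milman, 1988].

- **(D1)** A definable set is a finite union of cells. In a cell, each coordinate, given the earlier ones, is either determined or ranges over an open interval with continuously varying ends. The dimension of the cell is the number of coordinates of the second kind.
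- **(D2)** If all nonempty fibers of a definable map have dimension $d$, then the dimension of its domain is $d$ plus that of its image. Definable maps do not raise dimension, and their finite fibers have bounded cardinality.
- **(D3)** Let $\Phi,\Psi$ be continuous definable functions on a compact set, with $\Phi^{-1}(0)\subseteq\Psi^{-1}(0)$. Then $|\Psi|^r\le C|\Phi|$ for some $r,C>0$ (Łojasiewicz's inequality).

Since $P$ is locally bounded, its graph over each ball is definable.

Condition on the coefficients of $\xi$ of degree above one, and apply Lemma 4.3 to the rest. For almost every $\eta$, the perturbed problem is almost surely nondegenerate. Almost surely, the conclusion of Proposition 4.5 (proved independently in A.8) also holds for all of the following at once: the balls of integer radius about the origin, all $N,k\ge1$, and all $b_i\in\{0,\beta_{k+i}\}$. Fix such a $\xi$, a memory $q$, and a run. The run lies in one of these balls $B$. Let $M$ be the corresponding bound, and put $N=(M+1)p$.

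Fix $\sigma\in\{0,1\}^N$ and a set $I\subseteq\{1,\dots,N\}$ of size $M+1$. For $t\in[0,1]$, put
$$b_i(t)=\sigma_i\,\frac{1+(i-1)t}{1+(i+2)t},$$
so that $b_i(1/k)=\sigma_i\beta_{k+i}$. The pairs consisting of $t$ and a chain in $B$ with coefficients $b_i(t)$ form a compact definable set. On it, define
$$\Phi=\sum_{i\in I}\|x_{i+1}-v_i\|,\qquad\Psi=\prod_{i\in I}\|x_{i+1}-x_i\|.$$
A chain with $\Phi=0\ne\Psi$ has at least $M+1$ landings. The set of $t$ admitting such a chain is definable and contains no $1/k$. By (D1), it misses some interval $(0,t_0]$. So $\Phi=0$ implies $t\Psi=0$ when $t\le t_0$, and (D3) gives
$$(t\Psi)^r\le C\Phi\qquad(0\le t\le t_0).$$
There are finitely many pairs $(\sigma,I)$, so the constants can be chosen uniformly.

Each segment $x_k,\dots,x_{k+N+1}$ of the run is such a chain, with $t=1/k$. Its last $N$ indices contain $M+1$ peaks. Choose $I$ so that $k+i+1$ is a peak for each $i\in I$. Lemma 4.1(i) gives $\Phi=O(\lambda^k)$, and hence $\Psi=O(k\lambda^{k/r})$. At one of these peaks, the step length is at most $\Psi^{1/(M+1)}$, which is exponentially small. Lemma 4.1(ii) completes the proof. ∎

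### A.8 Proposition 4.5

Choose a closed ball $B'$ containing $v_i-\eta\nabla(f+\xi)(v_i)$ for all chains in $B$ and all realizations of $\xi$. By (D2), $\nu=\max_{z\in B'}|P(z)|$ is finite, and the graph of $P$ over $B'$ has dimension $n$. By (D2) again, the set
$$V=\{x:\ P^{-1}(x)\cap B'\text{ has nonempty interior}\}$$
is finite. We prove the claim with $M=(3e)^3$, where $e=2+|V|+2n\nu$.

**Patterns.** Fix $b_1,\dots,b_N$. The *pattern* of a chain records which of the statements $x_i=x_j$, $v_i=v_j$, $x_{i+1}=v_i$ and $x_i\in V$ hold. There are finitely many patterns. Fix one with more than $M$ landings. Suppose it has $m$ distinct queries, and let $j(i)\in\{1,\dots,m\}$ be the label of $v_i$.

Let $Y$ be the set of $(x_0,\dots,x_{N+1},z_1,\dots,z_m)\in B^{N+2}\times(B')^m$ that have this pattern and satisfy $x_{i+1}\in P(z_{j(i)})$ for all $i$. This set is definable, and its defining conditions do not involve the gradient. We claim that
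$$\dim Y<mn.\tag{11}$$

**Proof of (11).** Suppose not. The projection of $Y$ to $(x_0,x_1,z_1,\dots,z_m)$ has finite fibers. Its image therefore contains a cell, in this order of coordinates, of codimension at most $2n$. Call $j$ *free* if all $n$ coordinates of $z_j$ range over intervals in this cell. At most $2n$ labels are not free. For free $j$, we can fix $x_0,x_1,z_1,\dots,z_{j-1}$, let $z_j$ range over a nonempty open set $O_j$, and complete each choice to a point of $Y$.

A *node* is a class of indices $i$ whose points $x_i$ coincide in the pattern. The nodes of $x_0$ and $x_1$ have rank 0. The rank of any other node is the least $j(i)$ such that $i+1$ belongs to it. A node of rank $j\ge1$ takes its value in $P(z_j)$, so each such rank has at most $\nu$ nodes. A free rank has at most one node, because $P$ is single-valued somewhere in $O_j$.

Order the nodes by rank, breaking ties arbitrarily. Call a node *exceptional* if it has rank 0, lies in $V$, or has a rank that is not free. There are at most $e$ exceptional nodes.

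Consider a nontrivial linear relation among the nodes, with constant scalar coefficients, that holds throughout $Y$. We show that the last node occurring in it is exceptional. Otherwise this node has a free rank $j$ and lies outside $V$. As $z_j$ ranges over $O_j$, all earlier nodes stay in a finite set. The relation then confines the last node to a finite set disjoint from $V$. So $O_j$ is covered by finitely many closed sets $P^{-1}(x)\cap B'$ with empty interior, which is impossible.

Each landing gives such a relation,
$$x_{i+1}-(1+b_i)x_i+b_ix_{i-1}=0,$$
with $b_i>0$ and three distinct nodes. The span of these coefficient vectors has an echelon basis with distinct last nodes. These nodes are all exceptional, so the span has dimension at most $e$. Hence at most $e$ of the landing relations span all the others, and the landings involve at most $3e$ nodes in total.

The ordered triple of nodes at a landing determines $b_i$, and therefore $i$. So there are at most $(3e)^3=M$ landings. This contradiction proves (11).

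**The perturbation.** Condition on the coefficients of $\xi$ of degree at least $2N$, and collect the others in $a\in\mathbb R^J$. A point of $Y$ comes from a chain for $f+\xi$ only if
$$z_{j(i)}=v_i-\eta\nabla(f+\xi)(v_i)\qquad(1\le i\le N).\tag{12}$$
Polynomials of degree at most $2N-1$ can take arbitrary values and gradients at $m\le N$ distinct points. The same holds after multiplication by $e^{-\|x\|^2}$. So, for each point of $Y$, (12) defines an affine subspace of $\mathbb R^J$ of codimension $mn$.

By (D2) and (11), the definable set of pairs in $Y\times\mathbb R^J$ satisfying (12) has dimension less than $J$. Its projection to $\mathbb R^J$ therefore has measure zero. Taking the union over all patterns completes the proof. ∎

### A.9 Proposition 4.6

Take a fixed point $\bar x$ and a rational $\mu\in(0,1)$. Given the past, $y_k$ is uniform on a segment of length $k^{-r}\|d_k\|$. Hence
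$$\Pr\big(\|y_k-\bar x\|\le\mu^{2k}\text{ and }\|d_k\|>\mu^k\big)\le2k^r\mu^k.$$
There are countably many pairs $(\bar x,\mu)$. By the Borel–Cantelli lemma, almost surely each of these events occurs for only finitely many $k$.

Take $\lambda$ from Lemma 4.1(i), and a rational $\mu\in(\sqrt\lambda,1)$. Let $k+1$ be a late peak. If step $k$ is rejected, then $\|d_{k+1}\|=\|x_{k+1}-v_k\|=O(\lambda^k)$. If it is accepted, then $\operatorname{dist}(y_k,E)\le\mu^{2k}$, so $\|d_k\|\le\mu^k$ and
$$\|d_{k+1}\|\le\|x_{k+1}-v_k\|+2\|d_k\|=O(\mu^k).$$
Lemma 4.1(ii) now applies. ∎
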